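# On the Cost of Universal Simulation for Arbitrary Families of Finite-Alphabet Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal simulator receives $m$ symbols from an unknown member of a known family of sources. It must produce $n\le m$ symbols with exactly the law of that member, sharing as little information as possible with the input. Merhav and Weinberger found the least mutual information for families whose type-class probabilities are linearly independent. We remove this assumption.

For every family of finite-alphabet memoryless sources and every member $P$, if $n\to\infty$ and $(m-n)/\sqrt m\to\infty$, the minimum with unlimited random bits is
$$\frac D2\log\frac m{m-n}+o(n/m),$$
where $D$ is the dimension of the Zariski tangent space of the family at $P$. One scheme attains this at all members. At a fixed random-bit rate above the entropy, the same formula holds up to a term exponentially small in $n$, with the tangent space defined by the rational equations of the family.

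For families with positive letter probabilities, we also give bounds for all $m/2\le n\le m$. They agree within a constant when the family lies in no proper exponential subfamily, and they locate a change of behavior at $m-n\asymp\sqrt m$.

**Index Terms:** Random process simulation, mutual information, ancillary statistics, mixture models, Zariski tangent space.

## 1 Introduction

To simulate a source is to convert fair bits into data governed by its law. For a known law, Han and Verdú [6] determined the number of bits needed for an accurate approximation. Merhav and Weinberger [1] considered a source $P$ that is known only to lie in a family $\mathcal P$ and is observed through a training sequence $X^m$. Given $k$ fair bits $U^k$, independent of $X^m$, their requirements on the output $Y^n$ are as follows.

**C1.** $Y^n=\phi(X^m,U^k)$, with one map $\phi$ for the whole family.

**C2.** Whichever $P\in\mathcal P$ produced $X^m$, the law of $Y^n$ is exactly $P^n$.

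**C3.** Subject to C1 and C2, $I(X^m;Y^n)$ is minimal at every $P\in\mathcal P$.

Their main theorem [1, Theorem 3] rests on their Assumption A1: the probabilities of the type classes are linearly independent functions on $\mathcal P$. Suppose that A1 holds, that the bit rate $R=k/n$ exceeds the entropy $H$, and that $\log m=o(n)$. The theorem then says that it is essentially optimal to draw a uniform member of the type class of $X^m$ and truncate it. For regular exponential families and large $m-n$, this costs
$$\frac{d'}2\log\frac m{m-n}+o(1), \tag{1}$$
where $d'$ is the rank of the lattice that indexes the type classes.

The existence argument of [1] was replaced by a concrete scheme in [2]. Later work treated delay constraints [3], fidelity criteria [4], and Markov sources of unknown order [5]. To our knowledge, the minimum in the original problem has not been determined without A1.

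A1 excludes many standard models. Consider mixtures of two product distributions on the alphabet $\{0,1\}^s$. This family has $2s+1$ parameters, but $d'=2^s-1$. We show that for almost every parameter value, when $n\to\infty$ and $m-n\gg\sqrt m$, the number $d'$ in (1) can be replaced by at most $2s+1$.

Our main result, Theorem 1, identifies the correct coefficient for an arbitrary family of finite-alphabet memoryless sources. It is the dimension of the space cut out at $P$ by linearizing the polynomial equations of the family. No parametrization, smoothness or positivity is assumed. The error $o(n/m)$ identifies the leading term even when $m/n\to\infty$, and the critical rate $R=H$ is included. Theorem 2 shows that $\sqrt m$ is the right scale in the condition on $m-n$.

The simulator turns each equation of the family into labels, attached to blocks of data, that are fair coins under every member. It redraws the labels and selects blocks to match the new ones. Repeating this step erases the fluctuations of the letter counts in all directions normal to the family.

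Several ingredients have precedents:

- Turning a bounded unbiased estimator of zero into an event of constant probability goes back to Lehmann and Scheffé [7].
- Unbiased estimation under constraints on a model was studied by Kagan and Palamodov [8] and Hoeffding [9]. McCormack [10] treats multinomial tests through polynomials.
- Drawing target labels and filling them with observed samples is the "random demand" rule of Jiang et al. [11]. That rule uses an unbounded number of samples, whereas our sample is fixed in advance.

Section 2 gives the definitions. Section 3 treats $m-n\gg\sqrt m$, first with unlimited and then with limited randomness. Section 4 treats smaller differences, and Section 5 gives examples. The lemmas are proved in the appendices.

## 2 Notation, Preliminaries, and Problem Formulation

Let $\mathcal P$ be any nonempty set of memoryless sources on a finite alphabet $\mathcal A$. Write $X=X^m$, $Y=Y^n$ and $r=m-n$. We use $\log$ for the base-2 logarithm and $h$ for differential entropy. For $P\in\mathcal P$, let $H$ and $v$ be the mean and variance of $-\log P(X_1)$.

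All asymptotic statements are for fixed $P$. Implied constants, and exponents denoted by $c>0$, may depend on $\mathcal P$, $P$ and $R$, but not on $m$ or $n$.

The *composition* of a string is its vector of letter counts. The *type class* $T_x$ consists of the strings of the same length that have the same probability as $x$ under every member of $\mathcal P$.

A channel $W$ from $\mathcal A^m$ to $\mathcal A^n$ is *exact* if
$$\sum_xP(x)W(y|x)=P(y)\qquad\text{for all } y \text{ and all } P\in\mathcal P.$$
For $k=\infty$, every channel is an allowed scheme, as in [1], and we put $\mathbb F=\mathbb R$. For $k<\infty$, the channel must be induced by a map $\phi(x,u^k)$. Its entries are then rational, and we put $\mathbb F=\mathbb Q$. Let $I_{\min}(P)$ be the least value of $I(X;Y)$ under $P$ among exact schemes with the given budget.

Let $p(b)$, $b\in\mathcal A$, be indeterminates, and write
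$$p(x)=\prod_ip(x_i),\qquad \sigma=\sum_bp(b).$$
Let $\mathcal I_{\mathbb F}$ be the set of forms (homogeneous polynomials) with coefficients in $\mathbb F$ that vanish on $\mathcal P$.

Fix $P\in\mathcal P$, with support of size $a+1$. We leave aside the trivial case $a=0$. Let $\mathcal H$ be the $a$-dimensional space of mean-zero functions on the support, with inner product $\langle g,g'\rangle=\mathbf E_P[gg']$. For $f\in\mathcal I_{\mathbb F}$, Euler's identity shows that the function $\nabla f:b\mapsto(\partial f/\partial p(b))(P)$ belongs to $\mathcal H$. Define
$$\mathcal S=\{g\in\mathcal H:\ \langle\nabla f,g\rangle=0\text{ for all }f\in\mathcal I_{\mathbb F}\},\qquad D=D_{\mathbb F}(P)=\dim\mathcal S. \tag{2}$$
For $\mathbb F=\mathbb R$, the vectors $(P(b)g(b))_b$ with $g\in\mathcal S$ form the Zariski tangent space of the family at $P$, taken within the face of the simplex that contains $P$.

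Choose an orthonormal basis $\psi=(\psi_1,\dots,\psi_a)$ of $\mathcal H$ whose first $D$ members span $\mathcal S$, and put $\Psi(x)=\sum_i\psi(x_i)\in\mathbb R^a$. For strings of a given length over the support, $\Psi(x)$ is a one-to-one function of the composition. For $f=\sum_x\alpha(x)p(x)\in\mathcal I_{\mathbb F}$, differentiating along $P(1+\epsilon\psi_j)$ gives
$$\langle\nabla f,\psi_j\rangle=\sum_x\alpha(x)P(x)\Psi_j(x). \tag{3}$$

Suppose a random vector $V$ lies in a coset of a full-rank lattice. We write $\tilde V$ for $V$ plus an independent *dither*, uniform on a centered fundamental parallelepiped. Conditional entropies of $V$ and $\tilde V$ differ by the logarithm of the volume of that parallelepiped, so $I(V;S)=h(\tilde V)-h(\tilde V|S)$.

We use the Gaussian maximum-entropy bound [12] throughout, together with two elementary lemmas proved in Appendix A.

**Lemma 1.** *Let $V$ be a sum of $N$ i.i.d. finitely supported vectors with covariance $\Sigma$. Suppose the differences of the support points generate a full-rank lattice. Then*
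$$h(\tilde V)=\tfrac12\log\det(2\pi eN\Sigma)+O(1/N).$$

**Lemma 2.** *Let a random vector $\zeta\in\mathbb R^s$ satisfy $h(\zeta|S)\ge\frac s2\log(2\pi e)-\delta$ and $\mathbf E|\zeta|^2\le s+\delta$, where $0\le\delta\le1$. Then, for every matrix $A$ of full row rank,*
$$h(A\zeta|S)\ge\tfrac12\log\det(2\pi eAA^{\mathsf T})-O(\sqrt\delta),$$
*with a constant depending only on $s$.*

## 3 The Case $m-n\gg\sqrt m$

### 3.1 Main Theorem

**Theorem 1.** *Let $\mathcal P$ be any family of memoryless sources on $\mathcal A$. Let $n\to\infty$ and $r/\sqrt m\to\infty$.*

*(a) Every exact channel with entries in $\mathbb F$ satisfies, at every $P\in\mathcal P$,*
$$I(X;Y)\ge\frac{D_{\mathbb F}(P)}2\log\frac mr-O(1/r).$$

*(b) For $k=\infty$, there is an exact scheme such that, at every $P\in\mathcal P$, both its mutual information and $I_{\min}(P)$ equal*
$$\frac{D_{\mathbb R}(P)}2\log\frac mr+o(n/m).$$

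*(c) For $k=\lceil nR\rceil$ with $R>0$ fixed, there is an exact $k$-bit scheme such that, at every $P\in\mathcal P$, both its mutual information and $I_{\min}(P)$ equal*
$$\begin{cases}\dfrac{D_{\mathbb Q}(P)}2\log\dfrac mr+o(n/m)+O(2^{-cn}),&H<R,\\[2mm] \sqrt{nv/(2\pi)}+O\big(1+\log(m/r)\big),&H=R,\\[1mm] nH-k+O(2^{-cn}),&H>R.\end{cases}$$

*Comments.* Since $\log(m/r)\ge n/m$, the term $o(n/m)$ is negligible relative to the leading term whenever $D\ge1$. The value for $H>R$ is that of [1]. It is included to show that one scheme serves all members of the family.

The proof occupies the rest of this section.

*Proof of part (a).* For each $y$, exactness says that
$$\sum_xW(y|x)p(x)-p(y)\sigma^r\in\mathcal I_{\mathbb F}.$$
By (2) and (3), $\mathbf E[\Psi_j(X)|Y]=\Psi_j(Y)$ for $j\le D$. This is the score identity familiar from the Cramér–Rao bound. It gives
$$\mathbf E\big(\Psi_j(X)-\Psi_j(Y)\big)^2=m-2n+n=r,\qquad j\le D. \tag{4}$$

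Put $V=\Psi(X)$. We bound $h(\tilde V|Y)$ coordinate by coordinate, using (4) for $j\le D$ and $\mathbf EV_j^2=m$ for $j>D$:
$$h(\tilde V|Y)\le\frac D2\log\big(2\pi e(r+O(1))\big)+\frac{a-D}2\log\big(2\pi e(m+O(1))\big).$$
Lemma 1 gives $h(\tilde V)=\frac a2\log(2\pi em)+O(1/m)$. Subtracting proves (a). □

Since $n$ and $r$ both tend to infinity, $1/r=o(n/m)$. Part (a) therefore supplies the lower bounds in (b) and in the first line of (c).

### 3.2 Unlimited Supply of Random Bits

We carry out the construction for either field $\mathbb F$, since the rational version is needed in Subsection 3.3.

By Hilbert's basis theorem, finitely many members $f_1,\dots,f_J$ of $\mathcal I_{\mathbb F}$ generate the same ideal as $\mathcal I_{\mathbb F}$. By the product rule, their gradients span $\mathcal S^\perp$ at every $P\in\mathcal P$. Multiplying by powers of $\sigma$ leaves these gradients unchanged, so we give all the $f_j$ a common degree $\ell$. For $\mathbb F=\mathbb Q$, we also clear denominators. If $\mathcal I_{\mathbb F}=\{0\}$, take $J=\ell=1$ and $f_1=0$.

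Call a channel from length $m$ to length $n$ *balanced* if there are real forms $G_{j,y}$ of degree $r-\ell$ (zero if $r<\ell$) such that
$$\sum_xW(y|x)p(x)=p(y)\Big(\sigma^r+\sum_jf_jG_{j,y}\Big),\qquad \sum_yp(y)G_{j,y}=0\ \text{ for each }j. \tag{5}$$
A balanced channel is exact. *Subsampling*, which permutes a string uniformly and keeps a prefix, is balanced with $G_{j,y}=0$.

A cascade of balanced channels is balanced. Indeed, the left side of (5) has nonnegative coefficients, so $W(y|x)>0$ forces $p(y)$ to divide $p(x)$. Now apply the second channel $W_2$ to the identity for the first. The leading term becomes a power of $\sigma$ times the right side of (5) for $W_2$. The coefficient of $f_j$ in the remaining terms becomes $\sum_zW_2(y|z)p(z)G_{j,z}$, which is divisible by $p(y)$ and sums to zero over $y$.

**One round.** Let $f$ be one of the $f_j$. Choose $\kappa>0$ and $\xi:\mathcal A^\ell\to[-\frac12,\frac12]$ such that
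$$\kappa f=\sum_z\xi(z)p(z).$$
A round maps $M$ blocks of length $\ell$ to $N=M-t$ blocks, where $N,t\ge1$.

1. Permute the input symbols uniformly and cut them into $M$ blocks. Independently give each block $z$ the label $\pm1$ with probability $(1\pm\xi(z))/2$. Call the label string $\lambda$.

2. Define the *cell* of a string in $\{\pm1\}^N$ with sum $u$ as $\lfloor2u/t+\frac12\rfloor$. Let $\mathcal G$ be the event that each sign occurs at least $t/4$ times among the last $t$ labels. On $\mathcal G$, draw $\lambda'$ uniformly among the strings with the same cell as $(\lambda_1,\dots,\lambda_N)$. Otherwise put $\lambda'=(\lambda_1,\dots,\lambda_N)$.

3. For $i=1,\dots,N$, output the first unused block whose label is $\lambda'_i$.

Step 3 never runs out of blocks. Within a cell, the number of occurrences of either sign varies by less than $t/4$, and on $\mathcal G$ the last $t$ blocks cover the difference.

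Under any $P\in\mathcal P$, the labels are fair. Put $\nu=\sum_zP(z)\xi(z)\Psi(z)$, the covariance between the label of a block and its value of $\Psi$. The following lemma is proved in Appendix B.

**Lemma 3.** *A round is balanced. Suppose its input is drawn from $P\in\mathcal P$, and let $B$ and $B'$ be the sums of $\lambda$ and $\lambda'$.*

*(a) The labeled output blocks are i.i.d., with the same law as the labeled input blocks. Given $\lambda'$, they are independent of $\lambda$.*

*(b) $\Psi(\mathrm{input})=\Psi(\mathrm{output})+(B-B')\nu+\varepsilon$, where $\mathbf E|\varepsilon|^2=O(t)$.*

*(c) If $t\ge\sqrt M$, then $I(B;\lambda')=O\big((\sqrt M/t)^{1/2}\big)$. If $t\le\sqrt N$, then $H(B|\lambda')\ge\log t-O(1)$.*

**The scheme.** Assume first that $n\ge m/\log m$. Set
$$\omega=r/\sqrt m,\qquad t=\lceil\sqrt{\omega m}\,\rceil,\qquad K_*=\lfloor\omega^{1/4}\rfloor.$$
Subsample $X$ to length $\ell(\lceil n/\ell\rceil+K_*t)$. Run $K_*$ rounds, using $f_1,\dots,f_J$ cyclically. Finally, subsample to length $n$.

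The first step discards $r_0=r(1-O(\omega^{-1/4}))\le r$ symbols, so the scheme is defined for all large $\omega$. It is balanced and does not depend on $P$. We shall prove that
$$I(X;Y)\le\frac D2\log\frac mr+o(n/m). \tag{6}$$

**A linear recursion.** Fix a multiple $K$ of $J$. Eventually $K<K_*$. Until (11), constants may depend on $K$.

Attach the subscript $i$ to the quantities of round $i$. Let $V=\Psi(X)$, let $V_0$ be the value of $\Psi$ on the string entering round 1, and let $V_i$ be its value on the string leaving round $i$. The vector $Z=V-V_0$ is a sum over $r_0$ i.i.d. symbols and is independent of everything in the rounds. Every stage begins with a fresh permutation, so $X\to V\to V_K\to Y$ is a Markov chain. Hence
$$I(X;Y)\le h(\tilde V)-h(\tilde V|V_K). \tag{7}$$

By (3), the vectors $\nu_1,\dots,\nu_J$ span $\mathcal N=\{0\}^D\times\mathbb R^{a-D}$. Put
$$\gamma_i=|\nu_i|^2/\ell,\qquad\Gamma_i=\nu_i\nu_i^{\mathsf T}/\ell,\qquad\Pi_i=(\mathrm{Id}-\Gamma_1)\cdots(\mathrm{Id}-\Gamma_i),\qquad\Pi_0=\mathrm{Id}.$$
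Every block can receive either label, so the support of the pair $(\Psi(\text{block}),\text{label})$ is a product set. Its lattice is therefore the product lattice, and its covariance is nonsingular. In particular, $\gamma_i<1$.

Let $\beta_i=\tilde B'_i-\nu_i^{\mathsf T}V_i/\ell$. Absorbing the dithers into the error term, we rewrite Lemma 3(b) as
$$V_{i-1}=(\mathrm{Id}-\Gamma_i)V_i+(\tilde B_i-\beta_i)\nu_i+\varepsilon'_i,\qquad\mathbf E|\varepsilon'_i|^2=O(t).$$
Use the same dither for $V$ and $Z$. Iterating gives
$$\tilde V=\Pi_KV_K+Z'+\sum_{i=1}^K(\tilde B_i-\beta_i)\Pi_{i-1}\nu_i,\qquad Z'=\tilde Z+\sum_{i=1}^K\Pi_{i-1}\varepsilon'_i. \tag{8}$$

**The entropy of the noise.** Let $\zeta\in\mathbb R^{a+2K}$ have the components
$$\frac{Z'}{\sqrt{r_0}},\qquad\frac{\tilde B_i}{\sqrt{M_i}},\qquad\frac{\beta_i}{\sqrt{N_i(1-\gamma_i)}}\qquad(1\le i\le K).$$
The second moments of the numerators are, respectively, $ar_0+O(t)$, $M_i+O(1)$ and, by Lemma 3(a), $N_i(1-\gamma_i)+O(1)$. Since $N_i\ge t\ge\omega$ and $t/r_0=O(\omega^{-1/2})$,
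$$\mathbf E|\zeta|^2\le a+2K+O(\omega^{-1/2}).$$

Expand $h(\zeta|V_K)$ by the chain rule in the order $\beta_K,\tilde B_K,\dots,\beta_1,\tilde B_1,Z'$. Before normalization, the terms are bounded as follows.

- The variables preceding $\beta_i$, including $V_K$, depend on round $i$ only through $V_i$. Its term is thus at least $h(\tilde B'_i|V_i)$. By Lemma 3(a), Lemma 1 applies to both $(V_i,B'_i)$ and $V_i$, and gives
$$h(\tilde B'_i|V_i)=\tfrac12\log\big(2\pi eN_i(1-\gamma_i)\big)+O(1/N_i).$$

- By Lemma 3(a), the variables preceding $\tilde B_i$ are independent of it given the string $\lambda'$ of round $i$. By Lemmas 1 and 3(c), its term is at least
$$h(\tilde B_i)-I(B_i;\lambda')\ge\tfrac12\log(2\pi eM_i)-O(\omega^{-1/4}).$$

- Conditioning also on all the $\varepsilon'_i$ shows that the last term is at least $h(\tilde Z)=\frac a2\log(2\pi er_0)+O(1/r_0)$.

Thus Lemma 2 applies with $S=V_K$ and $\delta=O(\omega^{-1/4})$.

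**The determinant.** Write (8) as $\tilde V=\Pi_KV_K+A\zeta$. Since $\ell M_i\ge\ell N_i\ge n$ and $\Gamma_i^2=\gamma_i\Gamma_i$,
$$\big(M_i+N_i(1-\gamma_i)\big)\nu_i\nu_i^{\mathsf T}\succeq n(2-\gamma_i)\Gamma_i=n\big(\mathrm{Id}-(\mathrm{Id}-\Gamma_i)^2\big).$$
Multiply by $\Pi_{i-1}$ on the left and by its transpose on the right, and sum over $i$. The sum telescopes, so
$$AA^{\mathsf T}\succeq r_0\,\mathrm{Id}+n(\mathrm{Id}-\Pi_K\Pi_K^{\mathsf T})\succeq\frac{r_0}r\big(m\,\mathrm{Id}-n\Pi_K\Pi_K^{\mathsf T}\big). \tag{9}$$
Combining (7), (9) and Lemmas 1 and 2, we obtain
$$I(X;Y)\le-\frac12\log\det\Big(\mathrm{Id}-\frac nm\Pi_K\Pi_K^{\mathsf T}\Big)+O(\omega^{-1/8}). \tag{10}$$

Each $\mathrm{Id}-\Gamma_i$ is the identity on $\mathcal N^\perp$ and maps $\mathcal N$ into itself. It fixes the vectors orthogonal to $\nu_i$ and strictly shortens all others. Because $\nu_1,\dots,\nu_J$ span $\mathcal N$, the restriction of $\Pi_J$ to $\mathcal N$ has norm $\rho<1$. Also $\Pi_K=\Pi_J^{K/J}$.

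By convexity, $-\log(1-uw)\le-u\log(1-w)$ for $u,w\in[0,1)$. So (10) gives
$$I(X;Y)\le\frac D2\log\frac mr+\frac nm\cdot\frac{a-D}2\log\frac1{1-\rho^{2K/J}}+O(\omega^{-1/8}). \tag{11}$$
The last term is $o(n/m)$. This is immediate when $n>m/2$; otherwise $\omega\ge\sqrt m/2$ while $n/m\ge1/\log m$. Since $K$ can be arbitrarily large, (6) follows.

**Short outputs.** If $n<m/\log m$, run the scheme with output length $n'=\lceil m/\log m\rceil$ and keep the first $n$ symbols. This is again balanced.

The $n'$ symbols are i.i.d., and they are exchangeable given $X$. Therefore $I(X;Y_i|Y^{i-1})=H-H(Y_i|X,Y^{i-1})$ is nondecreasing in $i$. Using (6) for $n'$,
$$I(X;Y^n)\le\frac n{n'}I(X;Y^{n'})\le\frac D2\cdot\frac nm\log e+o(n/m).$$
This proves (6) in all cases. Taking $\mathbb F=\mathbb R$ completes part (b). □

### 3.3 Limited Budget of Random Bits

Rounding the entries of a channel would destroy exactness. Instead we round the forms in (5). Write $\iota=-\log P(Y)$. The following lemma is proved in Appendix C.

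**Lemma 4.** *Let the $f_j$ have integer coefficients. Let $W$ be balanced, with $W(y|x)$ invariant under permutations of $y$, and let $I_W$ be the value of $I(T_X;Y)$ under $W$. For $k=\lceil nR\rceil$, $R>0$, and large $n$, there is an exact $k$-bit scheme whose mutual information $I_\phi$ satisfies, at every $P\in\mathcal P$,*
$$I_\phi\le\begin{cases}I_W+O(2^{-cn}),&H<R,\\ I_W+\mathbf E(\iota-k)^++O(1),&H=R,\\ nH-k+O(2^{-cn}),&H>R.\end{cases}$$

*Proof of Theorem 1(c).* Apply Lemma 4 to the scheme of Subsection 3.2 with $\mathbb F=\mathbb Q$, bounding $I_W$ by (6). For $H<R$, part (a) gives the matching lower bound. For $H>R$, the matching bound is $I(X;Y)=nH-H(Y|X)\ge nH-k$.

For $H=R$, consider any exact $k$-bit scheme, with information density $\jmath=\log(W(Y|X)/P(Y))$. Its nonzero transition probabilities are at least $2^{-k}$, so $\jmath\ge\iota-k$. Every information density satisfies
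$$\mathbf E\jmath^-\le\mathbf E2^{-\jmath}\le1. \tag{12}$$
Hence $I(X;Y)\ge\mathbf E(\iota-k)^+-1$.

Finally, we use the mean central limit theorem [13]: the distribution function of a standardized sum of $n$ i.i.d. variables with finite third moment is within $O(n^{-1/2})$, in $L^1$, of the standard normal one. It gives
$$\mathbf E(\iota-k)^+=\sqrt{nv/(2\pi)}+O(1),$$
which also holds trivially if $v=0$. This completes the proof of Theorem 1. □

## 4 The Case of Nearly Equal Lengths

In this section, every member of $\mathcal P$ has positive letter probabilities. Two further dimensions enter. Let
$$\Lambda=\Big\{\delta\in\mathbb Z^{\mathcal A}:\ \sum_b\delta_b=0,\ \ \sum_b\delta_b\ln Q(b)=0\text{ for all }Q\in\mathcal P\Big\},\qquad d'=a-\operatorname{rank}\Lambda.$$
Two strings have the same type exactly when their compositions differ by a member of $\Lambda$. Let $L=L_{\mathbb F}(P)$ be the dimension of the span of $\mathcal S$ and the centered functions $\ln(Q/P)-\mathbf E_P\ln(Q/P)$, $Q\in\mathcal P$.

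For $\delta\in\Lambda$, the function $\delta/P$ is a positive multiple of the gradient of
$$\prod_bp(b)^{\delta_b^+}-\prod_bp(b)^{\delta_b^-}\in\mathcal I_{\mathbb Q}.$$
It is therefore orthogonal to $\mathcal S$. By the definition of $\Lambda$, it is also orthogonal to the centered log-likelihood ratios. Thus $D\le L\le d'$.

With $\log^+=\max\{\log,0\}$, put
$$\Phi(u)=\frac D2\log\frac m{r+1}+\frac{u-D}2\log^+\frac m{(r+1)^2}.$$

**Theorem 2.** *Let every member of $\mathcal P$ have positive letter probabilities, and let $m/2\le n\le m$. Let $k=\infty$ or $k=\lceil nR\rceil$ with $R>0$ fixed, and let $\mathbb F$ be the corresponding field.*

*(a) Every exact scheme satisfies $I(X;Y)\ge\Phi(L)-O(1)$ at every $P\in\mathcal P$.*

*(b) One exact scheme satisfies $I(X;Y)\le\Phi(d')+O(1)$ at every $P\in\mathcal P$ if $k=\infty$, and at every $P\in\mathcal P$ with $H<R$ if $k=\lceil nR\rceil$.*

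*Comments.*

(i) Suppose $\mathcal P$ lies in no exponential family of dimension less than $|\mathcal A|-1$, whatever the base measure. Then $L=d'=|\mathcal A|-1$, and the bounds agree within a constant. When $L<d'$, we do not close the gap for $r=o(\sqrt m)$.

(ii) If $L>D$ and $r=o(\sqrt m)$, the minimum exceeds $\frac D2\log\frac m{r+1}$ by an unbounded amount. So the scale $\sqrt m$ in Theorem 1 cannot be lowered.

(iii) If A1 holds at every length, then each member of $\mathcal I_{\mathbb F}$ is a linear combination of forms $p(x)-p(x')$ with $x'\in T_x$. Hence $D=L=d'$, and Theorem 1 recovers (1).

*Proof.* For part (a), fix $Q\in\mathcal P$ and let
$$\Xi=\ln\frac{Q(X)}{P(X)}-\ln\frac{Q(Y)}{P(Y)}.$$
Exactness at $Q$ gives $\mathbf E_Pe^\Xi=1$, so $\mathbf E_P\Xi^+\le1$. Exactness at $P$ gives $\mathbf E_P\Xi=r\,\mathbf E_P\ln(Q/P)$. Therefore
$$\mathbf E_P|\Xi|=O(r+1). \tag{13}$$

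Choose a basis of $\mathcal H$ consisting of $\psi_1,\dots,\psi_D$, then $L-D$ centered log-likelihood ratios, then $a-L$ other functions. Passing to the corresponding coordinates of $V=\Psi(X)$ changes differential entropies by a constant.

Given $Y$, every dithered coordinate has entropy at most $\frac12\log m+O(1)$. By (4), the first $D$ have entropy at most $\frac12\log(r+1)+O(1)$. By (13) and the bound $h(U)\le\log(2e\,\mathbf E|U|)$, the next $L-D$ have entropy at most $\log(r+1)+O(1)$. Subtracting from $h(\tilde V)=\frac a2\log m+O(1)$ proves (a).

For part (b), it suffices to construct a balanced channel, ending in subsampling, with $I(T_X;Y)\le\Phi(d')+O(1)$. For finite $k$, we then apply Lemma 4. For $k=\infty$, we precede the channel by a uniform draw from $T_X$.

Let $\Theta$ be the orthogonal projection of $\mathbb R^a$ whose kernel is spanned by the vectors $\sum_b\delta_b\psi(b)$, $\delta\in\Lambda$. These are the coordinate vectors of the functions $\delta/P$, so the kernel lies in $\mathcal N$. Consequently $\Theta\nu_1,\dots,\Theta\nu_J$ span a space of dimension $d'-D$.

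The group $\Lambda$ contains every integer vector in its real span. Hence $\Theta V$ is a one-to-one function of $T_X$, and it lies in a coset of a lattice of rank $d'$. By Lemma 1,
$$H(T_X)=H(\Theta V)=\frac{d'}2\log m+O(1). \tag{14}$$

Set $t=\lfloor\min\{r,\sqrt m\}/(4J\ell)\rfloor$. If $t=0$, then $r$ is bounded, and plain subsampling suffices by (14). Otherwise, use the scheme of Subsection 3.2 with this $t$ and with $K_*=J$. Then $r/2\le r_0\le r$ and $t\le\sqrt{N_i}$.

Let $\Delta_i=B_i-B'_i$ and $\Delta=(\Delta_1,\dots,\Delta_J)$. We estimate the three terms of
$$H(\Theta V|Y)=H(\Theta V|\Delta,Y)+H(\Delta|Y)-H(\Delta|\Theta V,Y).$$

Since $Z$ is independent of $(V_0,\Delta,Y)$, the first term is at least $H(\Theta Z)=\frac{d'}2\log r+O(1)$.

For the second, apply the chain rule in the order $\Delta_J,\dots,\Delta_1$, and condition the term of $\Delta_i$ also on the string $\lambda'$ of round $i$. Lemma 3(a) and (c) give $H(\Delta|Y)\ge J\log t-O(1)$.

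For the third, Lemma 3(b) gives
$$\mathbf E\Big|\Theta V-\Theta\Psi(Y)-\sum_i\Delta_i\Theta\nu_i\Big|^2=O(r).$$
Choose $d'-D$ indices for which the $\Theta\nu_i$ are linearly independent. Each of the other $\Delta_i$ is a sum of $t$ signs, so it takes at most $t+1$ values. Given these others and $(\Theta V,Y)$, each chosen $\Delta_i$ is an integer that can be estimated with mean square error $O(r)$. Thus
$$H(\Delta|\Theta V,Y)\le(J-d'+D)\log t+\frac{d'-D}2\log r+O(1).$$

Together, these estimates give
$$H(\Theta V|Y)\ge\frac D2\log r+(d'-D)\log t-O(1).$$
Subtracting this from (14) proves (b). □

## 5 Examples

The channel of [1], which draws uniformly from $T_X$ and truncates, is exact for every family. Its mutual information is $H(T_{X^m})-H(T_{X^r})$ [1, eqs. (13) and (26)]. For a family with positive probabilities, Lemma 1 applied to $\Theta\Psi$ shows that this equals (1) as $r\to\infty$. We compare it with the optimum.

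**One known letter probability.** Let $P_\theta=(\frac12,\frac\theta2,\frac{1-\theta}2)$, $0<\theta<1$. The vanishing forms are the multiples of $p(0)-p(1)-p(2)$. So $D=1$ over both fields, while $L=d'=2$. For $m/2\le n\le m$ and $R>H$,
$$I_{\min}(P)=\frac12\log\frac m{r+1}+\frac12\log^+\frac m{(r+1)^2}+O(1).$$
In the range of Theorem 1, the leading term is half of (1).

**Polynomial models.** Suppose the letter probabilities are positive on an open set $\Omega\subset\mathbb R^d$ and are polynomials in $\theta\in\Omega$ with rational coefficients. The Zariski closure of the family is then an irreducible variety, defined over $\mathbb Q$, of dimension at most $d$. Its singular points form a proper subvariety, which $P_\theta$ avoids for almost every $\theta$. By the Jacobian criterion [14, Chapter I, §5],
$$D_{\mathbb Q}(P_\theta)=D_{\mathbb R}(P_\theta)\le d\quad\text{for almost every }\theta.$$

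In particular, take the mixtures $wP_1+(1-w)P_2$, $0<w<1$, of two positive product distributions on $\{0,1\}^s$. Then $D\le2s+1$ almost everywhere.

To compute $L$, choose $P_1,P_2$ so that the ratios $P_1(b)/P_2(b)$ are distinct and different from 1. The derivatives in $w$ of the functions $\ln(wP_1(b)+(1-w)P_2(b))$ have distinct poles. No nontrivial linear combination of these functions is therefore constant, and $L=d'=2^s-1$.

Thus, for $R>H$, the least cost at $n=m$ is $\frac{2^s-1}2\log m+O(1)$. With $r=\lceil\sqrt m\,\rceil$, it is at most $\frac{2s+1}4\log m+O(1)$ for almost every member. At the same lengths, the channel of [1] costs $\frac{2^s-1}4\log m+O(1)$.

**Finite versus infinite budgets.** Let $\mathcal P$ consist of the positive ternary sources with $P(0)=1/\pi$. Then $D_{\mathbb R}=1$. Since $1/\pi$ is transcendental, no nonzero rational form vanishes on $\mathcal P$, so $D_{\mathbb Q}=2$.

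For $m=2n$, the minimum tends to half a bit with unlimited randomness. By Theorem 1(a), it is at least $1-o(1)$ bits with any finite budget, however fast that budget grows.

## Appendix A

*Proof of Lemma 1.* First consider multinomial counts with positive probabilities $\alpha_0,\dots,\alpha_s$ and relative frequencies $\hat\alpha$. On the event that $\hat\alpha_j\ge\alpha_j/2$ for all $j$, Stirling's formula gives
$$-\ln\Pr\{\hat\alpha\}=N\sum_j\hat\alpha_j\ln\frac{\hat\alpha_j}{\alpha_j}+\frac s2\ln(2\pi N)+\frac12\sum_j\ln\hat\alpha_j+O(1/N).$$
The complementary event has exponentially small probability, and the left side is always $O(N)$.

The third and fourth central moments of $\hat\alpha_j$ are $O(N^{-2})$. By Taylor expansion, the first term on the right contributes $s/2+O(1/N)$ to the expectation, and each $\ln\hat\alpha_j$ contributes $\ln\alpha_j+O(1/N)$. So the entropy of the counts is
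$$\tfrac12\log\Big((2\pi eN)^s\prod_j\alpha_j\Big)+O(1/N).$$
After one count is dropped, the covariance for a single trial has determinant $\prod_j\alpha_j$. This proves the lemma for the count vector in $\mathbb Z^s$.

In general, use a basis of the lattice as coordinates. Up to a translation, $V$ is the image of the count vector under a homomorphism of $\mathbb Z^s$ onto the lattice. Such a homomorphism splits, so a unimodular change of coordinates writes the count vector as $(V,V')$.

Let $N\Sigma'$ be the residual covariance of $V'$ after linear regression on $V$. Then
$$H(V'|V)\le\tfrac12\log\det\big(2\pi e(N\Sigma'+\mathrm{Id}/12)\big),\qquad\det\Sigma\,\det\Sigma'=\prod_j\alpha_j.$$
The identity $H(V)=H(V,V')-H(V'|V)$ gives the lower bound in the lemma. The Gaussian maximum-entropy bound gives the upper bound. □

*Proof of Lemma 2.* Let $\mu_1,\dots,\mu_s$ be the eigenvalues of $\mathbf E\zeta\zeta^{\mathsf T}$. The maximum-entropy bound gives $\sum_i\ln\mu_i\ge-2\delta$. Hence
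$$\sum_i(\mu_i-1-\ln\mu_i)\le3\delta,$$
and so every $\mu_i$ is $1+O(\sqrt\delta)$.

Multiplying $A$ on the left by $(AA^{\mathsf T})^{-1/2}$, we may assume that its rows are orthonormal. Complete them to an orthonormal basis by the $s'$ rows of a matrix $A'$. Then
$$h(A\zeta|S)\ge h(\zeta|S)-h(A'\zeta),\qquad h(A'\zeta)\le\frac{s'}2\log(2\pi e\max_i\mu_i),$$
and the claim follows. □

## Appendix B

*Proof of Lemma 3.* Let $q(\lambda'|\lambda)$ be the kernel of Step 2. If $\lambda$ is uniform, then $\mathcal G$ is independent of the first $N$ labels, and redrawing within a cell preserves their uniform law. Thus $\lambda'$ is uniform, that is,
$$\sum_\lambda q(\lambda'|\lambda)=2^t. \tag{B.1}$$

The pair $(\lambda,\lambda')$ determines which blocks are output and in what order. Let $y$ consist of the blocks $z_1,\dots,z_N$. Summing over the contents of the $t$ unused blocks gives
$$\sum_xW(y|x)p(x)=p(y)\sum_{\lambda,\lambda'}q(\lambda'|\lambda)\prod_{i=1}^N\frac{1+\lambda'_i\xi(z_i)}2\prod_{i\text{ unused}}\frac{\sigma^\ell+\lambda_i\kappa f}2.$$
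Expand the last product. By (B.1), the term free of $f$ is $p(y)\sigma^{\ell t}$. The right side therefore has the form $p(y)(\sigma^{\ell t}+fG_y)$.

Summing over $y$ gives $f\sum_yp(y)G_y=0$. If $f\ne0$, this implies $\sum_yp(y)G_y=0$. If $f=0$, take $G_y=0$. In either case, the round is balanced.

(a) Under $P\in\mathcal P$, both $\lambda$ and $\lambda'$ are uniform. Given $(\lambda,\lambda')$, the blocks are independent, and a block with label $\pm1$ has law $P(z)(1\pm\xi(z))$. The conditional law of the output is the product of these laws along $\lambda'$, which proves (a).

(b) A block with label $\pm1$ has conditional mean $\pm\nu$ for $\Psi$. The labels of the unused blocks sum to $B-B'$. Given $(\lambda,\lambda')$, the error $\varepsilon$ is thus a sum of $t$ independent, centered, bounded vectors.

(c) Let $B''$ and $C$ be the sum and the cell of the first $N$ labels. Since $|\lfloor x+\frac12\rfloor|\le2|x|$, we have $\mathbf E|C|\le u:=4\sqrt N/t$. The geometric maximum-entropy bound for $|C|$, with one sign bit when $C\ne0$, gives
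$$H(C)\le(1+u)\log(1+u)-u\log u+\min\{u,1\}. \tag{B.2}$$
This is $O(\sqrt u)$ for $u\le4$, and at most $\log u+O(1)$ for $u\ge4$. Also, Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2e^{-t/8}$.

On $\mathcal G$, the string $\lambda'$ depends on $\lambda$ only through $C$, and $C$ is independent of $\mathcal G$. Therefore
$$I(B;\lambda')\le H(1_{\mathcal G})+H(C)+\Pr(\mathcal G^c)\log(M+1).$$
For $t\ge\sqrt M$, the first and last terms are exponentially small in $t$, and (B.2) gives the first claim.

For the second claim, condition also on the last $t$ labels. On $\mathcal G$, the string $\lambda'$ reveals exactly $C$ about the first $N$ labels. Hence
$$H(B|\lambda')\ge\Pr(\mathcal G)H(B''|C)=\Pr(\mathcal G)\big(H(B'')-H(C)\big).$$
For $t\le\sqrt N$, Lemma 1 and (B.2) give $H(B'')-H(C)\ge\log t-O(1)$. Since $\Pr(\mathcal G^c)\log t$ is bounded, the claim follows. □

## Appendix C

*Proof of Lemma 4.* Let $C_0$ be one plus the sum of the absolute values of all coefficients of $f_1,\dots,f_J$. Put $\eta=C_02^{-k}$, which is less than 1 for large $n$.

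Identify a composition $\tau$ with the set of strings that have it, and write $p^\tau$ for their common monomial. Let $w(\tau,y)=\sum_{x\in\tau}W(y|x)$, and let $w^*(\tau,y)$ be the coefficient of $p^\tau$ in $p(y)\sigma^r$. Then $w^*(\tau,y)\ge1$ whenever $p(y)$ divides $p^\tau$.

**An integer table.** Fix $j$ and a monomial. By (5), its coefficients in the forms $(1-\eta)2^kp(y)G_{j,y}$ sum to zero over $y$. Round each to its floor or ceiling so that the sum stays zero. Doing this for every $j$ and every monomial gives integer forms $\hat G_{j,y}$, each divisible by $p(y)$, with $\sum_y\hat G_{j,y}=0$.

Let $F(\tau,y)$ be the coefficient of $p^\tau$ in
$$2^kp(y)\sigma^r+\sum_jf_j\hat G_{j,y}. \tag{C.1}$$
It is an integer, and $\sum_yF(\tau,y)=2^k|\tau|$.

Before rounding, this coefficient was $2^k((1-\eta)w+\eta w^*)$. Rounding changes it by at most $C_0$, and leaves it unchanged unless $p(y)$ divides $p^\tau$. The change is therefore at most $C_0w^*=2^k\eta w^*$, so
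$$0\le(1-\eta)w\le2^{-k}F\le w+2\eta w^*. \tag{C.2}$$

For a type class $T$, put
$$F(T,y)=\sum_{\tau\subset T}F(\tau,y),\qquad W'(y|x)=\frac{F(T_x,y)}{2^k|T_x|}.$$
Evaluating (C.1) on $\mathcal P$ shows that $W'$ is exact. By (C.2), as a channel from $T_X$ to $Y$, it is a mixture of the channel induced by $W$, with weight $1-\eta$, and some other channel. By convexity, its mutual information $I'$ satisfies
$$I'\le I_W+\eta n\log|\mathcal A|. \tag{C.3}$$

Both $w(\tau,\cdot)/|\tau|$ and $w^*(\tau,\cdot)/|\tau|$ are permutation-invariant distributions. If $\tau_y$ is the composition of $y$, then (C.2) also gives
$$W'(y|x)\le3/|\tau_y|. \tag{C.4}$$

**The map.** We now spread the table evenly over each type class. This is ordinary systematic sampling. The scheme of [2] serves the same purpose for the channel of [1], and we claim neither novelty nor computational efficiency for this step.

For each $T$, form a list containing $F(T,y)$ consecutive copies of each $y$. Deal the list cyclically to the members of $T$. Each $x\in T$ receives $2^k$ entries, which we take as the values $\phi(x,u^k)$.

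The pair $(T_X,Y)$ has the same law under $\phi$ as under $W'$, so $\phi$ is exact. Its channel satisfies
$$W_\phi(y|x)\le2^{-k}\lceil2^kW'(y|x)\rceil. \tag{C.5}$$
Since $W'$ depends on $x$ only through $T_x$, it follows that
$$I_\phi\le\mathbf E\log\frac{W'(Y|X)+2^{-k}}{P(Y)}, \tag{C.6}$$
where the expectation may be taken under $W'$.

**The case $H<R$.** For $0<s<1$, we have $\ln(1+u)\le u^s/s$. Hence (C.6), Jensen's inequality and exactness give
$$I_\phi-I'\le\frac{\log e}s\,2^{-sk}\sum_y\mathbf E\big[W'(y|X)^{1-s}\big]\le\frac{\log e}s\,2^{-sk}\Big(\sum_bP(b)^{1-s}\Big)^n.$$
As $s\to0$, $\log\sum_bP(b)^{1-s}=sH+O(s^2)$. For a small fixed $s$, the right side is therefore exponentially small in $n$. Now apply (C.3).

**The case $H=R$.** Let $\jmath'$ be the information density of $W'$. The integrand in (C.6) is at most $1+(\jmath')^++(\iota-k)^+$. Apply (12) and (C.3).

**The case $H>R$.** By the method of types [12], $|\tau_Y|\ge3\cdot2^k$ except with exponentially small probability. On that event, (C.4) and (C.5) give $W_\phi(Y|X)\le2^{-k}$. Hence $H(Y|X)\ge k-O(2^{-cn})$, while $H(Y)=nH$. □
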